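\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Non-universality of permutation tests and conformal inference
  under the assumption of randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Permutation tests and conformal predictors are usually applied to IID data,
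  although their validity needs only exchangeability.
  Vovk has shown that, for a single test observation,
  this costs at most a factor of $\e$ on average.
  We show that with many test observations the loss can be total.
  There are two-sample problems, with $n$ observations in each sample,
  in which a polynomial-time test has level $1/\sqrt{\pi n}$ under every IID distribution
  and power close to 1,
  whereas no permutation test has worst-case power appreciably above its level.
  We find the smallest level at which this can happen,
  for all sample sizes and any number of extra observations given to the permutation test.
  Order $\sqrt n$ extra observations are necessary and sufficient
  for permutation tests to be consistent whenever some distribution-free test is.
  The separation persists for tests that are similar up to an exponentially small error.
  It also extends to changepoint localization
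  and to binary classification from repeated observations.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A distribution-free method must be valid under the assumption of \emph{randomness},
which says that the observations are independent and identically distributed (IID).
The standard way to achieve this is to compare the data with their permutations.
In hypothesis testing this gives permutation tests,
and in prediction it gives conformal predictors \cite{ABB}.
Both are valid under the weaker assumption of exchangeability.
Is there a problem that can be solved under randomness
but on which all these methods fail?

Most known results suggest that there is not.
Lehmann and Stein \cite{LS} showed that a \emph{similar} test of randomness,
one with the same rejection probability under all IID distributions,
is a permutation test.
Permutation tests are asymptotically efficient or rate-optimal
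in many specific models \cite{Hoeffding,KBW,Dobriban}.
Every prediction set \cite{ABB,TBR} or changepoint confidence set \cite{HR}
that is valid under exchangeability is conformal.
Predictors that are valid only under randomness
were studied by Nouretdinov, V'yugin, and Gammerman \cite{NVG}
and by Vovk \cite{Vovk-univ}, whose paper is our starting point.
Vovk converts any train-invariant predictor of this kind into a conformal one,
losing on average at most a factor of $\e$ in the e-values for false labels.
Some improvement on inductive conformal predictors is possible,
but it is modest \cite{Vovk-IRP}.

The main result of this paper is that such a problem exists.
It is an ordinary two-sample problem:
we observe $n$ draws from $Q_0$ and $m$ draws from $Q_1$ and test $Q_0=Q_1$.
Vovk's setting corresponds to $m=1$.
We construct a test whose level tends to 0 as $\min(n,m)\to\infty$
and whose power is close to 1 over a family of alternatives.
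Over the same family, permutation tests do no better than rejecting at random,
whatever statistic they use.
We determine the smallest possible level exactly.
We also show how many extra observations repair the failure:
the answer is of order $\sqrt{\min(n,m)}$,
uniformly over all observation spaces and all families of alternatives.

The level that we obtain is a binomial probability that has appeared before.
In Barnard's example \cite{Barnard} of a $2\times2$ table with $n=m=3$,
the most extreme outcome has p-value $1/20$ by Fisher's exact test
and $1/64$ under randomness.
The ratio $20/64$ is our constant for these sample sizes.
Vovk \cite{Vovk-1986,Vovk-REC} observed that a binary sequence
with exactly as many 0s as 1s
can be typical under exchangeability but is untypical under randomness.
Neither example makes permutation tests fail in a two-sample problem:
if the first sample consists of 0s and the second of 1s,
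a permutation test rejects easily.
We need a pooled sample that reveals how many observations came from each source
but not which ones.
Moreover, no IID distribution may be able to forge this evidence.

To construct such samples we borrow tools from other fields.
The argument of Motzkin and Straus \cite{MS},
in the hypergraph form of Frankl and R\"odl \cite{FR},
reduces validity under all IID distributions to validity on the cliques of a graph.
We control the cliques using the hypergraph covers of Hodkinson and Otto \cite{HO}.
Our polynomial-size version replaces these covers
by verifiable secret sharing with bivariate polynomials \cite{Shamir,Blom,BGW},
in the spirit of the zero-knowledge proofs of \cite{IKOS}.
Hiding information by multiplying by a random matrix is also standard \cite{Kilian},
and related hiding problems are studied in \cite{BGIK}.
Our positive result starts from the random contamination argument of \cite{Vovk-univ}.

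Section~\ref{sec:definitions} gives the definitions,
and Sect.~\ref{sec:results} states the main results.
Section~\ref{sec:applications} applies the construction
to conformal classification and changepoint localization,
and Sect.~\ref{sec:conclusion} lists limitations and open questions.
The longer proofs are in Appendix~\ref{app:proofs}.
We write $[L]:=\{1,\dots,L\}$ and $u^+:=\max(u,0)$.

\section{Definitions}
\label{sec:definitions}

Observations are elements of a measurable space $\Z$.
A \emph{test} of length $N$ is a measurable function $\phi:\Z^N\to[0,1]$,
whose value is the probability of rejection.
It is a \emph{randomness test at level $\alpha$}
if $\int\phi\dd Q^N\le\alpha$ for every probability measure $Q$ on $\Z$.
It is a \emph{permutation test at level $\beta$} if its average over all permutations,
\[
  \bar\phi(z_1,\dots,z_N)
  :=
  \frac{1}{N!}\sum_{\sigma}\phi(z_{\sigma(1)},\dots,z_{\sigma(N)}),
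\]
never exceeds $\beta$.
Equivalently, $\int\phi\dd R\le\beta$ for every exchangeable probability measure $R$.
This covers permutation p-values based on any statistic,
including their smoothed and Monte Carlo versions.

An \emph{alternative} is a pair $(Q_0,Q_1)$ of probability measures on $\Z$.
The \emph{power} of $\phi$ against it \emph{at sizes $(n,m)$}, where $n+m=N$, is
\[
  \int\phi\dd(Q_0^n\times Q_1^m).
\]
To recover the setting of \cite{Vovk-univ}, take $m=1$
and let $Q_1$ be the distribution of an example drawn from $Q_0$
whose label has been replaced by a false one using a Markov kernel.
Power is then the probability that the false label is excluded from the prediction set.

A \emph{prior} is a finitely supported probability distribution on alternatives.
A probability measure is \emph{$\epsilon$-exchangeable}
if it can be written as $(1-\epsilon)R+\epsilon R'$
for probability measures $R$ and $R'$ with $R$ exchangeable.
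Under such a measure, a permutation test at level $\beta$
rejects with probability at most $\beta+\epsilon$.

We compare randomness tests at sizes $(n,m)$
with permutation tests at sizes $(n',m')$, where $n'\ge n\ge1$ and $m'\ge m\ge1$.
Set
\[
  N:=n+m,
  \qquad
  N':=n'+m',
  \qquad
  s:=N'-N,
\]
so that $s$ is the number of extra observations.
The comparison is governed by
\begin{equation}\label{eq:kappa}
  \kappa
  :=
  \max_{\theta\in[0,1]}
  \sum_{j\in J}\binom Nj\theta^j(1-\theta)^{N-j},
\end{equation}
where $J$ is the set of $j\in\{0,\dots,N\}$ such that $j\le m'$ and $N-j\le n'$.
Without extra observations, $J=\{m\}$ and
\[
  \kappa=\binom Nm\frac{n^nm^m}{N^N}.
\]
For $m=1$ this is $(n/(n+1))^n>1/\e$, the quantity behind Vovk's factor of $\e$.
For $m=n$ it is $\binom{2n}{n}4^{-n}\le1/\sqrt{\pi n}$.

\section{Main results}
\label{sec:results}

Let us call a construction depending on $N$ and $\epsilon$ \emph{efficient}
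if its observations are bit strings of polynomial length,
its test or statistic is computable in polynomial time,
and its prior and alternatives can be sampled in expected polynomial time,
all polynomials being in $N/\epsilon$.

\subsection{Problems on which all permutation tests fail}

\begin{theorem}\label{thm:separation}
  For all $n\le n'$, $m\le m'$, and $\epsilon\in(0,1)$,
  there exist a finite space $\Z$,
  a randomness test $\phi:\Z^N\to\{0,1\}$ at level $\kappa$,
  and a prior such that:
  \begin{enumerate}[label=\textup{(\alph*)}]
  \item
    at sizes $(n,m)$, the power of $\phi$ is at least $1-\epsilon$
    against every alternative in the support of the prior;
  \item
    at sizes $(n',m')$, every permutation test at any level $\beta$
    has power at most $\beta+\epsilon$ on average over the prior.
  \end{enumerate}
  If $N\ge30$ and $N'\le2N$, the construction can be made efficient.
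\end{theorem}

For example, take 128 observations in each sample and $\epsilon=0.001$.
There is a distribution-free test at level $5\%$ whose power is at least $99.9\%$,
whereas every permutation test at level $5\%$ has average power at most $5.1\%$.
Averaging, or taking the worst case, is unavoidable in (b),
since a permutation test can be tailored to any single alternative.

The idea of the proof is easiest to see for $s=0$.
Split an $N$-dimensional vector space over a large finite field
into random complementary subspaces of dimensions $n$ and $m$,
and draw one sample from each.
The resulting $N$ vectors usually form a uniformly random basis,
and a uniformly random basis is exchangeable.
On the other hand, $N$ IID vectors from the union of two such subspaces
can form a basis only if exactly $m$ of them fall in the second.
This has probability at most $\kappa$.

Rejecting whenever we see a basis is not yet valid,
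because $Q$ need not be concentrated on two subspaces.
We therefore attach a certificate to every vector
and reject only if all pairs of certificates are compatible.
The worst $Q$ for such a test has its whole support pairwise compatible.
We design the certificates so that this forces the support into two subspaces,
while any $N$ certificates carry no information beyond the vectors themselves.
The resulting test does not even look at which sample an observation belongs to.
The full proof is in Sect.~\ref{app:separation}.

\begin{remark}
  Discreteness plays no role.
  Identify $\Z$ with the residues modulo $|\Z|$,
  add independent noise uniform on $[0,1)$ to each observation,
  and apply $\phi$ to the integer parts modulo $|\Z|$.
  Then (a) and (b) hold for real-valued observations and alternatives with densities,
  and $\phi$ is valid under all distributions on the real line.
\end{remark}

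\subsection{From randomness tests to permutation tests}

The next theorem shows that Theorem~\ref{thm:separation} is optimal.
It holds for any observation space.

\begin{theorem}\label{thm:reduction}
  Let $\phi$ be a randomness test of length $N$ at level $\alpha$,
  and set $\lambda:=s/\min(n',m')$.
  There are measurable $g,h:\Z^{N'}\to[0,1]$ with the following properties,
  in which $\gamma$ is the power of $\phi$ at sizes $(n,m)$ against an arbitrary alternative,
  and the other powers are at sizes $(n',m')$ against the same alternative.
  \begin{enumerate}[label=\textup{(\alph*)}]
  \item
    For $\beta\in(0,1/2]$,
    the function $\beta(1+g-h)$ is a permutation test at level $\beta$
    with power at least $\beta(1+\gamma-\alpha/\kappa)$.
  \item
    For $\beta\in(0,1)$,
    the function $(g-h/(4\beta))^+$ is a permutation test
    at level $\beta+\sqrt\lambda/(16\beta)$
    with power at least $\gamma-\alpha/(4\kappa\beta)$.
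  \end{enumerate}
\end{theorem}

Part (a) with $\beta=1/2$ shows that any randomness test
with the two properties in Theorem~\ref{thm:separation}
has level at least $(1-3\epsilon)\kappa$.
So $\kappa$ is the exact threshold, for all four sample sizes.
Part (b) shows that little power is lost when $\alpha$ is well below the threshold.

Both $g$ and $h$ are averages of $\phi$ over subsamples.
For $g$ the subsamples have the composition $(n,m)$,
and for $h$ they imitate an IID sample from a mixture of $Q_0$ and $Q_1$
as far as the available data allow.
The two have the same mean under permutations,
but under an alternative the mean of $g$ is $\gamma$
and the mean of $h$ is at most $\alpha/\kappa$.
See Sect.~\ref{app:reduction}.

To state an asymptotic consequence,
let the sizes, the space $\Z$, and a family of alternatives vary along a sequence.
A sequence of tests is \emph{consistent}
if their levels tend to 0 and their smallest powers over the families tend to 1.

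\begin{corollary}\label{cor:root}
  Suppose $k:=\min(n,m)\to\infty$.
  \begin{enumerate}[label=\textup{(\alph*)}]
  \item
    If $s/\sqrt k\to0$, there are spaces and families
    that admit consistent randomness tests at sizes $(n,m)$,
    whereas the smallest power of any permutation test at sizes $(n',m')$
    is at most its level plus $o(1)$.
  \item
    If $\liminf s/\sqrt k>0$,
    any spaces and families that admit consistent randomness tests at sizes $(n,m)$
    admit consistent permutation tests at sizes $(n',m')$.
  \end{enumerate}
\end{corollary}

Thus permutation tests can lose all of the power,
and yet a vanishing fraction of extra data restores consistency.
The extra observations may all go to one of the samples.
The transition has a simple form when $m=n$ and $n'=m'=n+\lfloor c\sqrt n\rfloor$:
the maximum in \eqref{eq:kappa} is at $\theta=1/2$,
and $\kappa\to\operatorname{erf}(c)$ by the central limit theorem.

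\subsection{Almost similar tests}

The test in Theorem~\ref{thm:separation} is very conservative for most $Q$.
In view of the Lehmann--Stein theorem,
one might hope that the separation disappears for tests that are nearly similar.
It does not.

\begin{theorem}\label{thm:similar}
  For each $\alpha\in(0,1)$ there is $c>0$ such that,
  for all sufficiently large $n$ and all $\epsilon\in(0,1)$,
  there is an efficient construction of a finite space $\Z$,
  a test $\phi:\Z^{2n}\to[0,1]$, and a prior satisfying
  \begin{equation}\label{eq:similar}
    \left|\int\phi\dd Q^{2n}-\alpha\right|\le\e^{-cn}
    \quad\text{for all $Q$}
  \end{equation}
  and properties \textup{(a)} and \textup{(b)} of Theorem~\ref{thm:separation}
  with $n=m=n'=m'$.
\end{theorem}

The proof is in Sect.~\ref{app:similar}.
The rate in \eqref{eq:similar} is optimal apart from the value of $c$.
Indeed, let $Q_I$ be the empirical distribution of $(z_i)_{i\in I}$.
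By inclusion--exclusion,
\[
  \bar\phi(z_1,\dots,z_N)-\alpha
  =
  \frac1{N!}\sum_{\emptyset\ne I\subseteq[N]}(-1)^{N-|I|}|I|^N
  \int(\phi-\alpha)\dd Q_I^N.
\]
Hence a test whose rejection probability is within $\delta$ of $\alpha$ for all $Q$
is itself a permutation test at level $\alpha+(2\e)^N\delta$.

\section{Applications to classification and changepoint localization}
\label{sec:applications}

In this section the null hypotheses involve two unknown distributions.
We use a variant of our construction, proved in Sect.~\ref{app:count},
in which the pooled sample reveals the number of observations from each source.

\begin{proposition}\label{prop:count}
  For all $N\ge2$ and $\epsilon\in(0,1)$
  there is an efficient construction of a finite space $\Z$,
  a permutation-invariant statistic $C:\Z^N\to\{0,\dots,N\}\cup\{*\}$, and a prior
  with the following properties.
  Let $y_1,\dots,y_N\in\{0,1\}$ consist of $N_0$ zeros and $N_1$ ones,
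  and write $Q_{\mathbf y}:=Q_{y_1}\times\dots\times Q_{y_N}$.
  \begin{enumerate}[label=\textup{(\alph*)}]
  \item
    $Q_{\mathbf y}(C=N_1)\ge1-\epsilon$
    for every $(Q_0,Q_1)$ in the support of the prior.
  \item
    The average of $Q_{\mathbf y}$ over the prior is $\epsilon$-exchangeable.
  \item
    If $j\in\{0,\dots,N\}$ is at distance at least $d\ge1$ from each of $0,N_0,N_1,N$,
    then $Q_{\mathbf y}(C=j)\le\sqrt{2/d}$
    for \emph{all} probability measures $Q_0,Q_1$ on $\Z$.
  \end{enumerate}
\end{proposition}

First consider binary classification in which the test object is observed $m$ times,
as in \cite{FHS}.
We have $n_0$ training observations with label 0 and $n_1$ with label 1.
The $m$ test observations share an unknown label $y$,
and a predictor outputs a set $\Gamma\subseteq\{0,1\}$.
A \emph{randomness predictor at level $\alpha$}
has $y\notin\Gamma$ with probability at most $\alpha$, for both $y$ and all $Q_0,Q_1$,
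when the observations are independent and those with label $l$ have distribution $Q_l$.
A (label-conditional) \emph{conformal predictor at level $\beta$}
has $y\notin\Gamma$ with probability at most $\beta$, for both $y$,
under every distribution invariant under label-preserving permutations.

\begin{theorem}\label{thm:classification}
  Suppose $\min(n_0,n_1,|n_0-n_1|)\ge m$, and let $\epsilon\in(0,1)$.
  There exist a finite space, a randomness predictor at level $\sqrt{2/m}$, and a prior
  such that the following holds for both values of the true label $y$.
  The randomness predictor outputs $\{y\}$ with probability at least $1-\epsilon$
  for every $(Q_0,Q_1)$ in the support of the prior.
  Every conformal predictor at level $\beta$ outputs $\{0,1\}$
  with probability at least $1-2\beta-\epsilon$ on average over the prior.
\end{theorem}

\begin{proof}
  Apply Proposition~\ref{prop:count} with $N:=n_0+n_1+m$.
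  Output $\{0\}$ if $C=n_1$, $\{1\}$ if $C=n_1+m$, and $\{0,1\}$ otherwise.
  If $y=0$, then $(N_0,N_1)=(n_0+m,n_1)$, and an error requires $C=n_1+m$.
  If $y=1$, then $(N_0,N_1)=(n_0,n_1+m)$, and an error requires $C=n_1$.
  In both cases (c) applies with $d=m$, which proves validity.
  The claim about $\{y\}$ follows from (a).
  Under an exchangeable distribution,
  a conformal predictor excludes each label with probability at most $\beta$,
  and so the last claim follows from (b).
\end{proof}

Next suppose that $z_1,\dots,z_N$ is drawn from $Q_0^t\times Q_1^{N-t}$
for an unknown changepoint $t\in[N-1]$.
A \emph{randomness confidence set at level $\alpha$}
misses $t$ with probability at most $\alpha$, for all $t$, $Q_0$, and $Q_1$.
A \emph{conformal confidence set at level $\beta$}
misses $t$ with probability at most $\beta$
under every distribution invariant under permutations within the two segments.
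The confidence sets of Hore and Ramdas \cite{HR} are of this kind,
and they are universal when the segments are only assumed exchangeable
\cite[Theorem~6.1]{HR}.
For IID segments we have the following.

\begin{theorem}\label{thm:changepoint}
  Let $N=2n$ and $\alpha,\epsilon\in(0,1)$.
  There exist a finite space, a randomness confidence set at level $\alpha$, and a prior
  such that the following holds when the true changepoint is $n$.
  The randomness confidence set has at most $4/\alpha^2+1$ elements
  with probability at least $1-\epsilon$
  for every $(Q_0,Q_1)$ in the support of the prior.
  Every conformal confidence set at level $\beta$
  has expected size at least $(1-\beta-\epsilon)(N-1)$ on average over the prior.
\end{theorem}

\begin{proof}
  Output $\{t\in[N-1]:|t-n|<2/\alpha^2\}$ if $C=n$, and $[N-1]$ otherwise.
  A changepoint $t$ is missed only if $d:=|t-n|\ge2/\alpha^2$ and $C=n$.
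  By Proposition~\ref{prop:count}(c) this has probability at most $\sqrt{2/d}\le\alpha$.
  The two claims about size follow from (a) and (b), respectively.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The universality of conformal prediction under randomness
depends on the number of test observations.
As both samples grow, the factor of $\e$ is replaced
by $1/\kappa\sim\sqrt{2\pi nm/(n+m)}$,
and no choice of permutation test avoids this factor.
What survives is universality up to order $\sqrt{\min(n,m)}$ extra observations.

The following questions remain open.
\begin{itemize}
\item
  Our alternatives are artificial, depend on the sample sizes,
  and have $Q_0$ and $Q_1$ mutually singular.
  They rule out a general universality theorem
  but do not yield a method for routine use.
  Which conditions on a family of alternatives exclude the separation?
\item
  Our observations take polynomially many bits.
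  Is the separation possible with $O(\log n)$ bits?
\item
  Suppose both samples are enlarged by much more than $\sqrt{\min(n,m)}$
  but much less than $\min(n,m)$.
  Theorem~\ref{thm:reduction}(b) then bounds the loss of power
  at a common fixed level by $1/4+o(1)$.
  We do not know the exact worst-case loss in this regime.
\end{itemize}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Three elementary lemmas}

Let $\sim$ be a symmetric irreflexive relation on a finite set $\Z$.
We call $z$ and $z'$ \emph{compatible} if $z\sim z'$.
A \emph{clique} is a set of pairwise compatible elements.
The first lemma is the argument of \cite{MS,FR}.

\begin{lemma}\label{lem:MS}
  Suppose $f:\Z^N\to\mathbb R$ vanishes unless $z_i\sim z_j$ for all $i\ne j$.
  Then the maximum of $\int f\dd Q^N$ over $Q$
  is attained at a $Q$ whose support is a clique.
\end{lemma}

\begin{proof}
  Take a maximizer with the smallest support,
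  and suppose that it contains distinct incompatible $z$ and $z'$.
  The integral is a polynomial in the point masses,
  and each monomial has total degree at most 1 in the masses of $z$ and $z'$.
  So the integral is affine on the segment obtained by moving mass between $z$ and $z'$.
  One end of the segment is then a maximizer with smaller support.
\end{proof}

\begin{lemma}\label{lem:birthday}
  The probability that $k$ IID observations are distinct
  and all lie in a given set of at most $u$ elements, where $u$ is a positive integer,
  is at most $\exp(-k(k-1)/(2u))$.
\end{lemma}

\begin{proof}
  The probability is 0 if $k>u$.
  Otherwise, by Maclaurin's inequality it is at most
  $k!\binom uk u^{-k}=\prod_{i<k}(1-i/u)$.
\end{proof}

\begin{lemma}\label{lem:binomial}
  Let $X$ be the sum of two independent binomial variables
  with parameters $(N_0,\theta_0)$ and $(N_1,\theta_1)$, where $N_0,N_1\ge0$.
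  If an integer $j$ is at distance at least $d\ge1$ from each of $0,N_0,N_1,N_0+N_1$,
  then $\mathbb P(X=j)\le\sqrt{2/d}$.
\end{lemma}

\begin{proof}
  Let $\sigma^2:=\Var X$.
  For $|t|\le\pi$,
  \[
    \left|\E\e^{\ii tX}\right|\le\e^{-\sigma^2(1-\cos t)}\le\e^{-2\sigma^2t^2/\pi^2}.
  \]
  If $\sigma^2\ge d/4$, Fourier inversion gives
  $\mathbb P(X=j)\le\sqrt{\pi/8}/\sigma\le\sqrt{2/d}$.
  Suppose $\sigma^2<d/4$.
  Since $\min(\theta,1-\theta)\le2\theta(1-\theta)$,
  the mean of $X$ is within $2\sigma^2<d/2$ of one of the four listed numbers.
  So $|j-\E X|>d/2$, and Chebyshev's inequality gives $\mathbb P(X=j)\le1/d$.
\end{proof}

\subsection{Certificates}

Let $V$ be a finite set,
and let $\T$ be a non-empty set of functions $\tau:[L]\to V$, called \emph{tables}.
A \emph{certification} of $\T$ consists of:
\begin{itemize}
\item
  a finite set $\Z$, each of whose elements $z$
  has an \emph{address} $x(z)\in[L]$ and a \emph{value} $v(z)\in V$;
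\item
  a symmetric relation $\sim$ on $\Z$
  that holds only between elements with different addresses;
\item
  for each $\tau\in\T$, a random clique $\{\zeta_\tau(1),\dots,\zeta_\tau(L)\}$
  in which $\zeta_\tau(x)$ has address $x$ and value $\tau(x)$.
\end{itemize}
We say that $z$ \emph{agrees} with $\tau$ if $v(z)=\tau(x(z))$.
The certification is \emph{$M$-private} if, for every $I\subseteq[L]$ with $|I|\le M$,
the distribution of $(\zeta_\tau(x))_{x\in I}$
depends on $\tau$ only through its restriction $\tau|_I$.

Our first certification adapts the construction of Hodkinson and Otto \cite{HO}.

\begin{lemma}\label{lem:cover}
  Every $\T$ has a certification that is $M$-private for all $M$
  and in which the elements of any clique agree with a common table.
\end{lemma}

\begin{proof}
  Let $G\subseteq[L]\times V$ be the union of the graphs of the tables.
  Call $U\subseteq G$ \emph{bad} if it is not contained in the graph of any table;
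  then $|U|\ge2$.
  An element of $\Z$ is a triple $(x,v,\chi)$, where $(x,v)\in G$
  and $\chi$ assigns to each bad $U\ni(x,v)$ a number $\chi(U)\in[|U|-1]$.
  Two triples are compatible if their addresses differ
  and their functions $\chi$ differ at every bad set on which both are defined.

  The address--value pairs of a clique form a set $U$ of the same size as the clique.
  If $U$ were bad, we would have $|U|$ different numbers in $[|U|-1]$.
  So $U$ lies in the graph of a table.

  Given $\tau$, choose independently for each bad $U$ a uniformly random injection
  of $U\cap\operatorname{graph}(\tau)$, a proper subset of $U$, into $[|U|-1]$.
  These injections define the functions $\chi$ of a clique $\zeta_\tau$.
  Their restrictions to the sets $U\cap\operatorname{graph}(\tau|_I)$
  are independent uniformly random injections, which proves privacy.
\end{proof}

This space is very large.
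The second certification is small but controls only large cliques.
Let $\F$ be the field with $p$ elements for a prime $p>L$,
so that addresses are non-zero elements of $\F$, and let $V=\F^\ell$.
A \emph{quadratic description} of $\T$ is a system of equations
$\Phi_1(\xi)=\dots=\Phi_R(\xi)=0$ of degree at most 2 in $\xi\in\F^D$,
in which $L\ell$ of the unknowns are the coordinates of $\tau(1),\dots,\tau(L)$,
and such that $\tau\in\T$ if and only if $\tau$ extends to a solution.

\begin{lemma}\label{lem:sharing}
  Given a quadratic description and $M\ge1$,
  the set $\T$ has an $M$-private certification with the following property.
  For each clique $K$ with $|K|>2M$ there is a table $\tau$ such that
  every $z\in\Z$ compatible with at least $2M$ elements of $K$ agrees with $\tau$.
  In particular, all elements of $K$ agree with $\tau$.

  The length of the elements of $\Z$
  and the time needed to evaluate $x$, $v$, and $\sim$
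  are polynomial in $D$, $R$, $M$, and $\log p$.
  The clique $\zeta_\tau$ can be sampled in expected polynomial time
  from any solution extending $\tau$,
  and privacy holds whichever solution is used.
\end{lemma}

\begin{proof}
  \emph{Construction.}
  For $i\in[D]$, set $o_i:=x$ if $\xi_i$ is a coordinate of $\tau(x)$,
  and $o_i:=0$ if $\xi_i$ is one of the remaining unknowns.
  An element of $\Z$ consists of an address $x$,
  polynomials $f_1,\dots,f_D$ of degree at most $M$,
  and polynomials $g_1,\dots,g_R$ of degree at most $2M-1$, all over $\F$, such that
  \begin{equation}\label{eq:local}
    \Phi_r\bigl(f_1(o_1),\dots,f_D(o_D)\bigr)=x\,g_r(0),
    \qquad r\in[R].
  \end{equation}
  Its value is $(f_i(0))_{i:o_i=x}$.
  Elements $(x,f,g)$ and $(x',f',g')$ are compatible if $x\ne x'$,
  $f_i(x')=f'_i(x)$ for all $i$, and $g_r(x')=g'_r(x)$ for all $r$.

  Given a solution $\xi$ extending $\tau$,
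  choose independent uniformly random symmetric polynomials $S_i(X,Y)$,
  of degree at most $M$ in each variable, subject to $S_i(0,o_i)=\xi_i$.
  Set $P(X):=(S_i(X,o_i))_{i\in[D]}$.
  Since $P(0)=\xi$, we can write $\Phi_r(P(X))=XH_r(X)$ with $\deg H_r\le2M-1$.
  Next choose independent uniformly random symmetric polynomials $T_r(X,Y)$,
  of degree at most $2M-1$ in each variable, subject to $T_r(X,0)=H_r(X)$.
  (One such polynomial is $H_r(X)+H_r(Y)-H_r(0)$.)
  Define
  \[
    \zeta_\tau(x):=\bigl(x,\ (S_i(x,\cdot))_{i\in[D]},\ (T_r(x,\cdot))_{r\in[R]}\bigr).
  \]
  This satisfies \eqref{eq:local} and has value $\tau(x)$.
  By symmetry of the polynomials, these elements form a clique.

  \emph{Large cliques.}
  We use the following standard fact.
  Suppose polynomials $f^x$ of degree at most $d$, indexed by more than $d$ points $x\in\F$,
  satisfy $f^x(x')=f^{x'}(x)$ for all indices $x,x'$.
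  Then there is a symmetric $S$ of degree at most $d$ in each variable
  with $f^x=S(x,\cdot)$ for all indices $x$.
  To see this, define $S$ by interpolating $f^{x_0},\dots,f^{x_d}$ in the first variable.
  It is symmetric on the grid $\{x_0,\dots,x_d\}^2$ and hence symmetric.
  For any other index $x$ we have $f^x(x_k)=f^{x_k}(x)=S(x,x_k)$ for $k=0,\dots,d$,
  and so $f^x=S(x,\cdot)$.

  Applied to a clique $K$ with $|K|>2M$, this fact gives polynomials $S_i$ and $T_r$.
  Define $P$ from the $S_i$ as before.
  The polynomial $\Phi_r(P(X))-XT_r(X,0)$ has degree at most $2M$,
  and by \eqref{eq:local} it vanishes at all addresses in $K$.
  So it is zero, and $\xi:=P(0)$ is a solution.
  Let $\tau$ be its table.
  If $z=(x,f,g)$ is compatible with $2M\ge M+1$ elements of $K$,
  then $f_i$ and $S_i(x,\cdot)$ coincide at their addresses and are therefore equal.
  For $o_i=x$ this gives $f_i(0)=S_i(o_i,0)=\xi_i$, so $z$ agrees with $\tau$.

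  \emph{Privacy.}
  Let $|I|\le M$, and let $\xi,\xi'$ be solutions with $\xi_i=\xi'_i$ whenever $o_i\in I$.
  Set $\Pi(X):=\prod_{x\in I}(X-x)$.
  Starting from the polynomials $S_i,T_r$ chosen for $\xi$,
  put $S'_i:=S_i$ if $o_i\in I$, and otherwise
  \[
    S'_i(X,Y):=S_i(X,Y)+(\xi'_i-\xi_i)\frac{\Pi(X)\Pi(Y)}{\Pi(0)\Pi(o_i)}.
  \]
  The $S'_i$ have the distribution prescribed for $\xi'$.
  Let $P'$ and $H'_r$ be defined from them.
  Since $P'=P$ on $I$ and $0\notin I$, we have $H'_r-H_r=\Pi u_r$ for a polynomial $u_r$.
  Put
  \[
    T'_r(X,Y):=T_r(X,Y)+\frac{\Pi(X)\Pi(Y)}{\Pi(0)}\bigl(u_r(X)+u_r(Y)-u_r(0)\bigr).
  \]
  The added term is symmetric, has degree at most $2M-1$ in each variable,
  and equals $H'_r(X)-H_r(X)$ at $Y=0$.
  Given the $S_i$ it is fixed,
  so the $T'_r$ also have the conditional distribution prescribed for $\xi'$.
  All added terms vanish when $X\in I$.
  Hence the elements with addresses in $I$ are unchanged.
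\end{proof}

Both of our priors are built in the same way.
Given $M$ and $\epsilon$, set $L:=2\lceil M^2/\epsilon\rceil$,
let $p$ be the least prime above $L$, and let $V:=\F^M$.
We will specify a set $\T$ with an $M$-private certification,
a group $\mathbf G$ of invertible $M\times M$ matrices over $\F$,
and column vectors $u_{x,y}\in V$ for $x\in[L]$ and $y\in\{0,1\}$.
They will be such that
\begin{equation}\label{eq:table}
  \tau(x):=Au_{x,c(x)}
\end{equation}
is a table for every $A\in\mathbf G$ and every colouring $c:[L]\to\{0,1\}$.
To draw an alternative, choose $A$ uniformly from $\mathbf G$
and, independently, $c$ uniformly among the colourings with $L/2$ addresses of each colour.
Then draw $\zeta_\tau$ for the table \eqref{eq:table},
and let $Q_y$ be uniform on $\{\zeta_\tau(x):c(x)=y\}$.

\begin{lemma}\label{lem:prior}
  For every alternative in the support of this prior,
  at most $M$ independent observations, each from $Q_0$ or $Q_1$,
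  have distinct addresses with probability at least $1-\epsilon$.

  Let $\mathbf y\in\{0,1\}^M$.
  Suppose that, for all distinct $x_1,\dots,x_M$, the orbit
  \[
    \bigl\{A\,(u_{x_1,y_1},\dots,u_{x_M,y_M}):A\in\mathbf G\bigr\}
  \]
  does not change when the entries of $\mathbf y$ are permuted.
  Then the average of $Q_{y_1}\times\dots\times Q_{y_M}$ over the prior
  is $\epsilon$-exchangeable.
\end{lemma}

\begin{proof}
  A repeated address has probability at most $\binom M2\cdot2/L\le\epsilon$.
  Let $R_{\mathbf y}$ be the averaged distribution conditioned on the addresses being distinct.
  Under $R_{\mathbf y}$, the addresses are uniform over the sequences of distinct elements,
  because the distribution of $c$ is invariant under permutations of $[L]$.
  Given the addresses $x_i$, we have $c(x_i)=y_i$ and $A$ is still uniform,
  so the matrix of values is uniform on the orbit.
  Given the addresses, $c$, and $A$, privacy shows that the distribution of the observations
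  is determined by their addresses and values.
  Therefore $R_{\mathbf y}$ does not change when $\mathbf y$ is permuted.
  Permuting the observations has the same effect on $R_{\mathbf y}$ as permuting $\mathbf y$,
  and so $R_{\mathbf y}$ is exchangeable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separation}}
\label{app:separation}

Take $M:=N'$, and write $V=U_0\oplus U_1$,
where $U_0$ is spanned by the first $n'$ coordinate vectors and $U_1$ by the last $m'$.
Let $\T$ consist of all functions $\tau(x)=Aw_x$,
where $A$ is any $M\times M$ matrix and $w_x\in U_0\cup U_1$ for all $x$.
Certify $\T$ by Lemma~\ref{lem:cover}.
Set $\phi(z_1,\dots,z_N):=1$ if the $z_i$ are pairwise compatible
and their values are linearly independent, and $\phi:=0$ otherwise.

To bound the level, by Lemma~\ref{lem:MS} we may assume that $Q$ is supported on a clique.
Its values then lie in $AU_0\cup AU_1$ for some $A$.
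The number $j$ of observations whose values lie outside $AU_0$
has a binomial distribution with $N$ trials.
Linear independence requires $j\le m'$ and $N-j\le n'$.
Hence $\int\phi\dd Q^N\le\kappa$.

For the prior, let $\mathbf G$ be the group of all invertible matrices, and set
\[
  u_{x,0}:=(1,x,\dots,x^{n'-1},0,\dots,0)^\top,
  \qquad
  u_{x,1}:=(0,\dots,0,1,x,\dots,x^{m'-1})^\top.
\]
By the Vandermonde determinant,
any $n'$ vectors of the first kind and $m'$ of the second, with distinct $x$, form a basis.
So $\phi=1$ at sizes $(n,m)$ whenever the addresses are distinct,
and (a) follows from Lemma~\ref{lem:prior}.
For any $\mathbf y$ with $n'$ zeros and $m'$ ones,
the orbit in that lemma is $\mathbf G$ itself.
This proves (b).

For the efficient version, note that $\T$ has a quadratic description of polynomial size:
$\tau(x)=Aw_x$, and $w_{x,i}w_{x,i'}=0$ for $i\le n'<i'$.
Use Lemma~\ref{lem:sharing} instead of Lemma~\ref{lem:cover}.
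The only new case is that of $Q$ supported on a clique with at most $2N'$ elements.
For $N\ge30$ and $N'\le2N$, Lemma~\ref{lem:birthday} then gives
\[
  \int\phi\dd Q^N
  \le\exp\left(-\frac{N(N-1)}{4N'}\right)
  \le\e^{-(N-1)/8}
  \le\frac1{N+1}
  \le\kappa.
\]
The last inequality holds because $m\in J$ is a mode
of the binomial distribution with $\theta=m/N$.

\subsection{Proof of Theorem~\ref{thm:reduction}}
\label{app:reduction}

Let $g$ be the average of $\phi$ over all sequences
made of $n$ observations taken without replacement from the first sample,
followed by $m$ taken without replacement from the second.
For $j\in J$, let $h_j$ be the average of $\bar\phi$ over all subsamples
with $N-j$ observations from the first sample and $j$ from the second.
Let $\theta$ attain the maximum in \eqref{eq:kappa}, and set
\[
  b_j:=\binom Nj\theta^j(1-\theta)^{N-j},
  \qquad
  h:=\frac1\kappa\sum_{j\in J}b_jh_j.
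\]
Under $Q_0^{n'}\times Q_1^{m'}$ the mean of $g$ is $\gamma$.
For $Q:=(1-\theta)Q_0+\theta Q_1$,
\[
  \alpha
  \ge\int\bar\phi\dd Q^N
  =\sum_{j=0}^Nb_j\int\bar\phi\dd(Q_0^{N-j}\times Q_1^j)
  \ge\kappa\int h\dd(Q_0^{n'}\times Q_1^{m'}).
\]
This gives both bounds on power.

To check the levels, fix a data sequence and permute it uniformly at random;
all expectations below are for this fixed sequence.
Then $g$, each $h_j$, and $h$ have the same mean $F$,
the average of $\bar\phi$ over all subsamples of size $N$.
This proves (a).

For (b) we first show that
\begin{equation}\label{eq:variance}
  \Var h\le\lambda/4.
\end{equation}
By convexity it suffices to prove this for each $h_j$.
Let $B\subseteq[N']$ be the random set of the $m'$ indices placed in the second sample,
so that $h_j$ is a function of $B$.
Delete, one at a time and uniformly at random,
$a:=n'-N+j$ indices from the complement of $B$ and then $b:=m'-j$ indices from $B$.
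Note that $a+b=s$.
Let $D$ be the sequence of deleted indices,
and let $Y$ be the value of $\bar\phi$ on the remaining observations.
Then $Y\in[0,1]$ is a function of $D$, and $h_j=\E(Y\mid B)$.

Consider one deletion.
Let $S$ be a uniformly random $l$-element subset of a finite set,
and let $I$ be a uniformly random element of $S$.
For any function $\chi$, the variable $\E(\chi(I)\mid S)$
is the mean of a sample drawn without replacement,
and so its variance is at most $\Var\chi(I)/l$.
For any function $f$, taking $\chi(I):=\E(f(S)\mid I)$ gives
\[
  \Var\chi(I)
  =\Cov\bigl(f(S),\E(\chi(I)\mid S)\bigr)
  \le\sqrt{\Var f(S)\,\Var\chi(I)/l}.
\]
Hence $\E\Var(f(S)\mid I)\ge(1-1/l)\Var f(S)$.

Given the earlier deletions, the split of the remaining indices is uniform.
So we can apply this bound conditionally at every step,
with $l=n',\dots,n'-a+1$ and then $l=m',\dots,m'-b+1$.
The products telescope:
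\[
  \E\Var(h_j\mid D)
  \ge\left(1-\frac a{n'}\right)\left(1-\frac b{m'}\right)\Var h_j
  \ge(1-\lambda)\Var h_j.
\]
Thus $\Var\E(h_j\mid D)\le\lambda\Var h_j$.
Since $\Var Y\le1/4$,
\[
  \Var h_j
  =\Cov(h_j,Y)
  =\Cov\bigl(\E(h_j\mid D),Y\bigr)
  \le\tfrac12\sqrt{\lambda\Var h_j},
\]
which proves \eqref{eq:variance}.

Finally, $(g-u)^+\le g\,(1-u)^+$ for $g\in[0,1]$ and $u\ge0$, and so
\[
  \left(g-\frac h{4\beta}\right)^+
  \le g\left(1-\frac F{4\beta}\right)^++\frac{(F-h)^+}{4\beta}.
\]
The mean of the first term on the right is $F(1-F/(4\beta))^+\le\beta$.
For the second, $\E(F-h)^+=\frac12\E|h-F|\le\sqrt\lambda/4$ by \eqref{eq:variance}.
This proves (b).

\subsection{Proof of Corollary~\ref{cor:root}}

When $s<k$, the set $J$ is an interval of $s+1$ integers containing $m$,
and its elements are at distance at least $k-s$ from $0$ and $N$.
Lemma~\ref{lem:binomial} with $N_0=0$ gives $\kappa\le(s+1)\sqrt{2/(k-s)}$.
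In case (a) this tends to 0.
It remains to apply Theorem~\ref{thm:separation} with $\epsilon:=1/k$,
taking the support of the prior as the family.

In case (b), a permutation test may ignore some of the observations,
so we can assume $s=\lfloor c\sqrt k\rfloor$ for a constant $c>0$.
Then $\lambda\to0$.
The binomial distribution with $\theta=m/N$ has mean $m$ and variance $nm/N\in[k/2,k]$.
Since $J$ extends at least $s/2$ to one side of $m$,
the central limit theorem gives $\liminf\kappa>0$.
Apply Theorem~\ref{thm:reduction}(b) with $\beta:=\max(\alpha^{1/2},\lambda^{1/4})$,
where $\alpha\to0$ is the level of the randomness test.
Both the level and the loss of power tend to 0.

\subsection{Proof of Proposition~\ref{prop:count}}
\label{app:count}

Take $M:=N$.
Let $\omega$ generate the multiplicative group of $\F$; its order $p-1$ exceeds $N$.
Let $\mathbf G$ be the group of matrices with determinant 1, and set
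\[
  u_x:=(1,x,\dots,x^{N-1})^\top,
  \qquad
  u_{x,y}:=\omega^yu_x.
\]
Let $\T$ consist of the functions \eqref{eq:table}
for all $A\in\mathbf G$ and all colourings $c$.
It is described by
\[
  c(x)(1-c(x))=0,
  \qquad
  \tau(x)=\bigl(1+(\omega-1)c(x)\bigr)Au_x,
  \qquad
  \det A=1.
\]
The first two families of equations are quadratic.
The determinant has an efficiently constructible division-free arithmetic circuit
of polynomial size \cite{Berkowitz}.
Introducing one unknown and one equation for each gate
gives a quadratic description of polynomial size.
Certify $\T$ by Lemma~\ref{lem:sharing}.

Set $C(z_1,\dots,z_N):=j\in\{0,\dots,N\}$ if the $z_i$ are pairwise compatible and
\[
  \det\bigl(v(z_1),\dots,v(z_N)\bigr)
  =\omega^j\det\bigl(u_{x(z_1)},\dots,u_{x(z_N)}\bigr).
\]
There is at most one such $j$, since the determinant on the right is non-zero.
In all other cases set $C:=*$.
This statistic is permutation-invariant.
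If the $z_i$ are pairwise compatible and agree with the table \eqref{eq:table}, then
\begin{equation}\label{eq:count}
  C=\sum_{i=1}^Nc(x(z_i)).
\end{equation}
Together with Lemma~\ref{lem:prior} this gives (a).
The orbit in that lemma consists of all matrices
with determinant $\omega^{N_1}\det(u_{x_1},\dots,u_{x_N})$, which gives (b).

For (c), assume without loss of generality that $N_1\ge N/2$.
Integrate out the observations from $Q_0$ and apply Lemma~\ref{lem:MS}.
This allows us to assume that $Q_1$ is supported on a clique $K$.
By Lemma~\ref{lem:birthday}, the probability that the $N_1$ observations from $Q_1$
are distinct and lie in a given set of at most $2N$ elements is at most
\[
  \e^{-(N-2)/16}\le\sqrt{4/N}\le\sqrt{2/d}.
\]
Here we used $d\le N/2$ and the inequality $(N-2)/8\ge\ln(N/4)$;
the difference of its two sides is smallest at $N=8$, where it is positive.
This settles the case $|K|\le2N$.

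Otherwise, let $\tau$ be the table provided by Lemma~\ref{lem:sharing},
written in the form \eqref{eq:table}.
If one of the observations from $Q_0$ does not agree with $\tau$,
it is compatible with fewer than $2N$ elements of $K$.
Given such observations from $Q_0$,
the probability of $C\ne*$ is at most $\sqrt{2/d}$ by the same bound.
Conditionally on all observations from $Q_0$ agreeing with $\tau$, they are still IID.
In that case $C=j$ implies that the sum in \eqref{eq:count} equals $j$,
and this has probability at most $\sqrt{2/d}$ by Lemma~\ref{lem:binomial}.

\subsection{Proof of Theorem~\ref{thm:similar}}
\label{app:similar}

It suffices to treat $\alpha=1/q$ for an integer $q\ge2$.
For general $\alpha$, take $q:=\lceil1/\alpha\rceil$
and replace $\phi$ by $b+(1-b)\phi$, where $b+(1-b)/q=\alpha$.

Use the construction of Sect.~\ref{app:count} with $N:=2n$.
Let $w(j):=\binom Nj/\binom Nn$, and set $\phi:=1/q+f$,
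where $f:=0$ if $C=*$ and otherwise
\[
  f:=w(C)\left(1_{\{q\text{ divides }C-n\}}-\frac1q\right).
\]
Then $0\le\phi\le1$, and $\phi=1$ when $C=n$.
The two claims about power follow from Proposition~\ref{prop:count}(a,b).

It remains to show that $|\int f\dd Q^N|$ is exponentially small in $N$,
uniformly in $Q$ and $\epsilon$.
By Lemma~\ref{lem:MS} applied to $f$ and to $-f$,
we may assume that $Q$ is supported on a clique $K$.
If $|K|\le2N$, Lemma~\ref{lem:birthday} gives the bound $\e^{-(N-1)/4}$.

Suppose $|K|>2N$.
By Lemma~\ref{lem:sharing} and \eqref{eq:count}, the elements of $K$ have colours $c_z\in\{0,1\}$
such that $C$ is the number of observations of colour 1 when the observations are distinct;
otherwise $C=*$.
Let $\theta$ be the $Q$-probability of colour 1, and set $P_j:=Q^N(C=j)$.
We will use $2^{-N}\binom Nn\ge1/(N+1)$ in both of the following cases.

\emph{Case 1: $\theta\notin[1/4,3/4]$.}
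Each $P_j$ is at most the corresponding binomial probability with parameters $(N,\theta)$.
By Hoeffding's inequality, the $P_j$ with $|j-n|<N/8$ sum to at most $\e^{-N/32}$,
and $w(j)\le(N+1)\e^{-N/32}$ for all other $j$.
Hence $|\int f\dd Q^N|\le(N+2)\e^{-N/32}$.

\emph{Case 2: $\theta\in[1/4,3/4]$.}
Set $G(t):=\sum_jP_j\e^{\ii tj}$.
Then $G(t)/N!$ is the coefficient of $\eta^N$ in
\begin{equation}\label{eq:product}
  \prod_{z\in K}\bigl(1+\eta\,Q(\{z\})\,\e^{\ii tc_z}\bigr).
\end{equation}
Let $\rho:=\cos(\pi/(2q))$, so that $1/\sqrt2\le\rho<1$.
For $r\ge0$ and $\cos\varphi\le\rho$,
\[
  |1+r\e^{\ii\varphi}|^2\le1+2\rho r+2\rho^2r^2\le\e^{2\rho r},
\]
and $|1+r\e^{\ii\varphi}|\le\e^r$ for every $\varphi$.
Suppose $t\in[\pi/q,2\pi-\pi/q]$ and $\eta=N\e^{\ii\varphi}$.
At least one of $\cos\varphi$ and $\cos(\varphi+t)$ is at most $\rho$.
Each colour has probability at least $1/4$,
so the modulus of \eqref{eq:product} is at most $\exp(N-(1-\rho)N/4)$.
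Cauchy's estimate on the circle $|\eta|=N$ now gives, for such $t$,
\begin{equation}\label{eq:G}
  |G(t)|
  \le\frac{N!\,\e^N}{N^N}\,\e^{-(1-\rho)N/4}
  \le\e\sqrt N\,\e^{-(1-\rho)N/4}.
\end{equation}

Expanding $\cos^N(t/2)$ by the binomial theorem shows that
\[
  w(j)=\int_{-\pi}^{\pi}\e^{\ii t(j-n)}W(t)\dd t,
  \qquad
  W(t):=\frac{2^N\cos^N(t/2)}{2\pi\binom Nn}.
\]
Here $W$ is a probability density on $[-\pi,\pi]$,
and its mass outside $[-\pi/q,\pi/q]$ is at most $(N+1)\rho^N$.
Writing the indicator of divisibility as an average of roots of unity, we get
\[
  \int f\dd Q^N
  =\frac1q\sum_{l=1}^{q-1}\int_{-\pi}^{\pi}
  \e^{-\ii n(t+2\pi l/q)}\,G(t+2\pi l/q)\,W(t)\dd t.
\]
For $|t|\le\pi/q$ the bound \eqref{eq:G} applies to $G(t+2\pi l/q)$,
and $|G|\le1$ everywhere.
Therefore
\[
  \left|\int f\dd Q^N\right|
  \le\e\sqrt N\,\e^{-(1-\rho)N/4}+(N+1)\rho^N.
\]
In every case the bound decreases exponentially at a rate depending only on $q$,
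which proves \eqref{eq:similar}.

\end{document}
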